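# Sharp Limits of Flexible Load Balancing under Multi-dimensional State-space Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou, Tan and Shroff showed that a dispatcher may route arbitrarily inside a cone $\mathcal K_\alpha$ of queue-length vectors, provided it favors shorter queues with intensity $\delta$ outside the cone. At capacity slack $\epsilon$, they obtained heavy-traffic delay optimality when $\alpha\delta=\Omega(\epsilon^\beta)$ for some $\beta<1$. We determine the worst-case cost of this freedom. We assume a fixed number of servers, bounded i.i.d. arrivals and services, and an arrival law whose heavy-traffic limit has an atom at zero. Let $G^*$ be the largest excess of the mean total queue length over the resource-pooled system among such policies. For small $\epsilon$, uniformly in $\alpha$ and $\delta$,
$$1+G^*\asymp\frac1{\alpha\delta}\log\Big(1+\frac{\delta}{\epsilon+\alpha\delta}\Big).$$
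Hence all these policies are heavy-traffic optimal if and only if $\epsilon\log(2/\alpha)/(\alpha\delta)\to0$, and the excess is bounded for fixed $\alpha,\delta>0$. When $\delta$ is below a system-dependent constant, we also find the exact leading constant as $\alpha\to0$ with $\epsilon=o(\delta)$. For such $\delta$, the cone can be replaced by a region with a logarithmic boundary, whose critical coefficient we identify.

## 1 Introduction

A dispatcher feeds $N$ parallel queues in discrete time, and the arrival rate falls short of the total service rate by $\epsilon$. No routing policy holds fewer tasks than a single server that pools all the capacity. A policy is heavy-traffic delay optimal if its mean excess over this pooled system is $o(1/\epsilon)$.

The classical proofs of optimality show that all queues stay nearly equal [3, 4]. Zhou, Tan and Shroff [1] proved that less is needed. By their Theorem 1, it suffices that all moments of the distance to a cone $\mathcal K_\alpha$ stay bounded. Their Theorem 2 deduces optimality for every policy that favors shorter queues with a fixed intensity $\delta$ outside the cone. Their Proposition 1 allows the parameters to vanish, provided the policy is throughput optimal and $\alpha\delta=\Omega(\epsilon^\beta)$ with $\beta<1$.

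These conditions are only sufficient. They do not say how much delay the flexibility can cost, where optimality ends, or whether a cone is the right shape. We address these questions under the assumptions of Section 2.

- **The cost of flexibility.** Theorem 2 gives matching upper and lower bounds on the worst-case excess, up to constant factors and an additive constant. It yields a necessary and sufficient condition for the whole class to be optimal. This condition cannot be written in terms of $\alpha\delta$ alone. For fixed $\alpha,\delta>0$, the excess is $O(1)$.
- **The exact constant.** For $\delta$ below a system-dependent constant, $\alpha\to0$ and $\epsilon=o(\delta)$, Theorem 3 gives the leading constant. In the critical window, an asymptotically worst policy has a shifted exponential limit law.
- **Beyond cones.** Theorem 1 weakens the collapse hypothesis of [1] to a single moment condition for a general region, with a sharp exponent. For fixed small $\delta$, Theorem 4 shows that the dispatcher need only act when the shortest queue is below $K\log(\text{total})$, and it identifies the critical $K$.

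### 1.1 Related Work

The closest work is [1], whose model and policy class we study. Later sufficient conditions cover dispatchers with local estimates [15] and heterogeneous ordering-based policies [10, 11]. Majorization conditions of the kind used in Definition 1 appear in [10, 11]. For join-the-shortest-queue (JSQ) in this discrete-time model, the best bound on the excess that we know of is $O(\log(1/\epsilon))$, due to Hurtado-Lange, Varma and Maguluri [8]. Under our assumptions, Theorem 2 removes the logarithm for the whole class of [1], which contains JSQ.

Logarithmic thresholds have a long history. Kelly and Laws [5] proposed them, and Teh and Ward [6] showed that logarithmic growth is critical in a two-server diffusion limit. Zhou, Tan and Shroff [2] proved steady-state optimality of a pull-based policy with a load-dependent logarithmic threshold. The idea of a logarithmic safety stock that depends on the state rather than the load comes from Meyn [7], who obtained logarithmic regret in three examples, including a routing model. These works analyze specific policies. Theorem 4 allows arbitrary routing above the threshold and locates the critical coefficient for any $N$.

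Our tools come from the drift method [3, 12] and the transform method [9]. The first identity in Lemma 2 underlies [1, Lemma 3]. The second is a transform identity in the style of [9] and of stochastic decomposition [14]. The main new steps are the matching exponential estimates in Propositions 2 and 3.

### 1.2 Notations

We write $\|\cdot\|_m$ for the $\ell_m$ norm, $\mathbf 1$ for the all-ones vector and $z^+$ for the coordinatewise positive part. The smallest and largest coordinates of $q$ are $q_{\min}$ and $q_{\max}$.

The positive constants $c,C,\epsilon_0,\delta_0$ and those in $O(\cdot)$ depend only on $N$, the service laws and the family of arrival laws. Unless stated otherwise, they do not depend on $\epsilon,\alpha,\delta$ or the policy. The values of $c$ and $C$ may change from line to line. We write $f\asymp g$ for $cg\le f\le Cg$. Except in statements about throughput, we assume $\epsilon\le\epsilon_0$.

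## 2 System Model and Preliminaries

### 2.1 System Model

There are $N\ge2$ servers. In each slot a batch of $A$ tasks arrives, and server $n$ offers $S_n$ units of service. These nonnegative integer variables are mutually independent and i.i.d. over time. They satisfy $A\le B$ and $\sum_nS_n\le B$ for a fixed $B$. The service laws are fixed, with means $\mu_n>0$. Put
$$\mu=\sum_n\mu_n,\qquad p_n=\mu_n/\mu,\qquad \lambda=\mathbb EA=\mu-\epsilon .$$

As in [1], $\mathbb P(A=0)>0$ for each $\epsilon$. We also assume that **the law of $A$ converges, as $\epsilon\downarrow0$, to a law with an atom at zero**. Then $\zeta_\epsilon=\operatorname{Var}A+\sum_n\operatorname{Var}S_n$ converges to some $\zeta>0$.

In state $Q$, the batch goes to server $n$ with probability $P_n(Q)$, independently of the current arrivals and services. The policy $P$ may depend on $\epsilon$. Let $\xi_n$ be the number of tasks sent to server $n$ minus $S_n$. The next state is
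$$Q'=(Q+\xi)^+=Q+\xi+U,$$
where the unused service $U$ satisfies $U_nQ_n'=0$. Write
$$X=\|Q\|_1,\qquad X'=\|Q'\|_1,\qquad u=\|U\|_1,\qquad \xi_\Sigma=\sum_n\xi_n .$$
The variable $\xi_\Sigma$ is independent of $Q$, with mean $-\epsilon$ and variance $\zeta_\epsilon$.

The empty state is reachable from every state. We work on its communicating class, where the chain is irreducible and aperiodic. Unconditional expectations refer to the steady state.

### 2.2 Preliminaries

A policy is *throughput optimal* if, for each $\epsilon\in(0,\mu)$, the chain is positive recurrent and $X$ has all moments finite.

The pooled queue follows $X_0'=(X_0+\xi_\Sigma)^+$ and satisfies $\epsilon\mathbb EX_0\to\zeta/2$ [3]. The *excess* of a policy is
$$G=\mathbb EX-\mathbb EX_0 .$$
It is nonnegative because $X'\ge(X+\xi_\Sigma)^+$. A policy is *heavy-traffic delay optimal* if $\epsilon\mathbb EX\to\zeta/2$, or equivalently if $\epsilon G\to0$.

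For $\alpha\in(0,1]$, the cone $\mathcal K_\alpha$ of [1] is generated by the $N$ vectors with one coordinate equal to $1$ and all others equal to $\alpha$. Equivalently,
$$\mathcal K_\alpha=\{q\in\mathbb R_+^N:\ q_{\min}\ge a_\alpha\|q\|_1\},\qquad a_\alpha=\frac{\alpha}{1+(N-1)\alpha}.\tag{1}$$
For $\alpha=1$ this is immediate. For $\alpha<1$ the generators form a basis, in which $q$ has coefficients $(q_n-a_\alpha\sum_iq_i)/(1-\alpha)$. Note that $\alpha/N\le a_\alpha\le\min(\alpha,1/N)$.

**Definition 1.** A *guard* is a function $h:\mathbb Z_+\to[0,\infty)$ with $h(x)\to\infty$. Let $\delta\in[0,p_{\min}]$. A policy belongs to $\Pi(h,\delta)$ if, at each state $q$ with $q_{\min}<h(\|q\|_1)$,
$$\sum_{n:\,q_n\le k}\big(P_n(q)-p_n\big)\ge\delta\qquad\text{for all integers }k\in[q_{\min},q_{\max}).\tag{2}$$
Nothing is required at other states. For $h(x)=a_\alpha x$, we denote the class by $\Pi_{\alpha,\delta}$ and the supremum of $G$ over it by $G^*$.

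By summation by parts, (2) implies that for every nonincreasing $f$,
$$\sum_n\big(P_n(q)-p_n\big)f(q_n)\ge\delta\big(f(q_{\min})-f(q_{\max})\big).\tag{3}$$

In [1], the differences $P_n-p_n$ are listed as $\Delta_1,\dots,\Delta_N$ from the shortest queue to the longest. Outside the cone they must be first nonnegative and then nonpositive, with $\Delta_1\ge\delta$ and $\Delta_N\le-\delta$. (We read the two index ranges in [1] as disjoint, which is needed for JSQ to qualify.) Every proper partial sum is then at least $\delta$, so these policies belong to $\Pi_{\alpha,\delta}$.

All our lower bounds use the following policy.

**Definition 2.** Given $h$, $\delta$ and a server $j$, the policy $\pi_j$ ranks the queues from shortest to longest, breaking ties at random. If $j$ is ranked first and $Q_j<h(X)$, it sends the batch to $j$ with probability $p_j+\delta$. Every other batch goes to the best-ranked server other than $j$.

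Suppose $Q_{\min}<h(X)$. If $j$ is not ranked first, then $\pi_j$ acts as JSQ. Otherwise $\Delta_1=\delta$, the difference $\Delta_2$ is $-\delta$ for $N=2$ and nonnegative for $N\ge3$, and all later differences are at most $-p_{\min}$. Thus $\pi_j\in\Pi(h,\delta)$, and it also meets the sign conditions of [1].

The exact constants are expressed through
$$\Gamma_n(s)=\log\mathbb E\,e^{-s(AI_n-S_n)},$$
where $I_n$ is an independent Bernoulli variable with mean $p_n+\delta$. Let $v_n$ be the variance of $AI_n-S_n$ when $\delta=0$, and put $v=\max_nv_n$.

**Lemma 1.** *We have $v_n\asymp1$ and $v\ge\zeta_\epsilon/N+c$. For $0\le s\le1$,*
$$\Gamma_n(s)=-(\lambda\delta-\epsilon p_n)s+\big(v_n/2+O(\delta+s)\big)s^2.\tag{4}$$
*There is $\delta_0\in(0,p_{\min}]$ such that, if $0<\delta\le\delta_0$ and $\epsilon\le\delta_0\delta$, then $\Gamma_n$ has a unique positive zero $\theta_n$. With $\omega=\delta+\epsilon/\delta$,*
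$$\theta_n=\frac{2\lambda\delta}{v_n}\big(1+O(\omega)\big),\qquad \Gamma_n(s)=\Big(\frac{v_n}2+O(\delta)\Big)s(s-\theta_n)\quad(0\le s\le2\theta_n).\tag{5}$$
*For fixed $\delta$, each $\theta_n$ has a positive limit as $\epsilon\downarrow0$.*

*Proof.* See Appendix A. ∎

Put $\theta^*=\min_n\theta_n$. For fixed $\delta$, let $\theta_\delta=\lim_{\epsilon\downarrow0}\theta^*$. The constant $\delta_0$ is decreased once more in Appendix C and is then fixed.

## 3 Main Results

### 3.1 Multi-dimensional State-space Collapse

**Theorem 1.** *Let $h$ be a guard and let $\Psi:[0,\infty)\to[0,\infty)$ be nondecreasing, both independent of $\epsilon$. Consider a throughput optimal policy with*
$$\limsup_{\epsilon\downarrow0}\ \mathbb E\,\Psi\big((h(X)-Q_{\min})^+\big)<\infty.\tag{6}$$

*(a) If $\Psi(h(x))/x\to\infty$, the policy is heavy-traffic delay optimal.*

*(b) For each $\beta\in(0,1)$, there are $h$ and $\Psi$ with $\Psi(h(x))=(1+x)^\beta$, and such a policy, for which $\epsilon\mathbb EX\to\infty$.*

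*Proof.* See Sections 4.1 and 4.4. ∎

By (1), $(a_\alpha X-Q_{\min})^+$ is at most twice the distance from $Q$ to $\mathcal K_\alpha$. Part (a) therefore contains [1, Theorem 1] and needs only one moment of order greater than one. Part (a) is elementary, while part (b) relies on the estimates behind the next results.

### 3.2 Flexible Load Balancing

Define
$$D=\frac{\delta}{\epsilon+\alpha\delta},\qquad \Phi=\frac{\log(1+D)}{\alpha\delta},$$
with the limiting value $\Phi=1/(\alpha\epsilon)$ at $\delta=0$. The following is our main result.

**Theorem 2.** *Let $\alpha\in(0,1]$ and $\delta\in[0,p_{\min}]$. Every policy in $\Pi_{\alpha,\delta}$ is throughput optimal, and for all $\epsilon\le\epsilon_0$,*
$$c\,\Phi\le1+G^*\le C\,\Phi .$$
*The lower bound is achieved by one of the policies $\pi_j$.*

**Corollary 1.** *Let $\alpha\in(0,1]$ and $\delta\in(0,p_{\min}]$ depend on $\epsilon$. Every choice of policies from $\Pi_{\alpha,\delta}$ is heavy-traffic delay optimal if and only if*
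$$\frac{\epsilon\log(2/\alpha)}{\alpha\delta}\longrightarrow0 .\tag{7}$$
*The same holds for the smaller class of [1]. If $\alpha$ and $\delta$ are fixed, then $G^*$ stays bounded as $\epsilon\downarrow0$.*

*Proof.* See Section 4.2. ∎

The two parameters play different roles. For fixed $\alpha$, condition (7) reads $\delta/\epsilon\to\infty$. For fixed $\delta$, it reads $\alpha/(\epsilon\log(1/\epsilon))\to\infty$. So $\alpha\delta=\epsilon\log\log(1/\epsilon)$ suffices in the first case and fails in the second. The necessity concerns the whole class, since individual members such as JSQ remain optimal when (7) fails.

**Theorem 3.** *Let $\epsilon\to0$ with $\alpha\to0$, $0<\delta\le\delta_0$ and $\epsilon/\delta\to0$. Then*
$$G^*=(1+o(1))\,\frac1{\alpha\theta^*}\log\frac{\delta}{\epsilon+\alpha\delta}.$$
*Suppose in addition that $\epsilon\log(1/\alpha)/(\alpha\theta^*)\to\tau\in(0,\infty)$. Then $\sup_{\Pi_{\alpha,\delta}}\epsilon\mathbb EX\to\zeta/2+\tau$. Under $\pi_j$ with $\theta_j=\theta^*$, the variable $\epsilon X$ converges in law to $\tau$ plus an exponential variable of mean $\zeta/2$.*

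*Proof.* See Section 4.3. ∎

If also $\delta\to0$, then $\theta^*\sim2\mu\delta/v$ by (5). The worst case is then governed by the server whose net input has the largest variance.

### 3.3 Generalization

A cone protects the shortest queue at a level linear in the total backlog. A logarithmic level is enough.

**Theorem 4.** *Fix $\delta\in(0,\delta_0]$ and a guard $h$, both independent of $\epsilon$. Put*
$$k_-=\theta_\delta\liminf_{x\to\infty}\frac{h(x)}{\log x},\qquad k_+=\theta_\delta\limsup_{x\to\infty}\frac{h(x)}{\log x}.$$
*Every policy in $\Pi(h,\delta)$ is throughput optimal. Moreover:*

*(a) If $k_->1$, every policy in $\Pi(h,\delta)$ is heavy-traffic delay optimal. If $k_->2$, their excesses are uniformly bounded as $\epsilon\downarrow0$.*

*(b) If $k_+<1$, then $\epsilon\mathbb EX\to\infty$ under one of the policies $\pi_j$.*

*Proof.* See Section 4.4. ∎

For $h(x)=K\log(1+x)$, the critical coefficient is therefore $K=1/\theta_\delta$. For $\delta>\delta_0$, part (a) applies with $\theta_{\delta_0}$ in place of $\theta_\delta$, because $\Pi(h,\delta)\subseteq\Pi(h,\delta_0)$.

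## 4 Proofs

All proofs study the total backlog at the times when service is wasted. Under a throughput optimal policy, stationarity of $X$ gives $\mathbb Eu=\epsilon$. We can therefore define a random variable $Y$ by
$$\mathbb Ef(Y)=\epsilon^{-1}\,\mathbb E[u\,f(X')].$$

**Lemma 2.** *For every throughput optimal policy, $|G-\mathbb EY|\le B/2$. For $0\le\kappa\le c$,*
$$\mathbb Ee^{-\kappa X}=\big(1+O(\kappa)\big)\frac{\epsilon}{\epsilon+\kappa\zeta_\epsilon/2}\;\mathbb Ee^{-\kappa Y}.\tag{8}$$

*Proof.* See Appendix B. ∎

We also use the standard comparison bound [13, Theorem 14.3.7].

**Lemma 3.** *Suppose the chain is positive recurrent, $V,f\ge0$, and $f_0$ is bounded. If $\mathbb E[V(Q')\mid Q]\le V(Q)-f(Q)+f_0(Q)$ at every state, then $\mathbb Ef(Q)\le\mathbb Ef_0(Q)$.*

To see this, start from the empty state, sum the inequality over $T$ slots, divide by $T$ and apply Fatou's lemma. Stationary integrability of $V$ is not needed.

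### 4.1 Proof of Theorem 1(a)

If $u>0$, then $Q'_{\min}=0$. Since $u\le B$, condition (6) gives $\mathbb E\Psi(h(Y))\le M/\epsilon$ for some $M$ and all small $\epsilon$. For each $n$ there is $x_n$ such that $x\le x_n+\Psi(h(x))/n$ for all $x$. Hence $\limsup\epsilon\mathbb EY\le M/n$. Let $n\to\infty$ and apply Lemma 2. ∎

### 4.2 Proof of Theorem 2

We prove three propositions for general guards and then specialize them to cones.

#### 4.2.1 Throughput Optimality

**Proposition 1.** *For every guard $h$, all policies in $\Pi(h,0)$ are throughput optimal. Let $\ell=NB^2/(\epsilon p_{\min})$. If $x_0\ge N\ell$ and $h(x)\ge\ell$ for all $x\ge x_0$, then $\mathbb EX\le x_0+C/\epsilon$.*

*Proof.* Such an $x_0$ exists because $h\to\infty$. Let $\chi(s)$ equal $0$ for $s\le0$, $s^2/(2\ell)$ for $0\le s\le\ell$, and $s-\ell/2$ for $s\ge\ell$. Put $W=\sum_n\chi(Q_n)$, and let $W'$ be its next value. Then $X-N\ell/2\le W\le X$ and $|W'-W|\le2B$.

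We have $\chi(Q_n')=\chi(Q_n+\xi_n)$, and $\chi'$ is $1/\ell$-Lipschitz. Therefore
$$\mathbb E[W'-W\mid Q]\le\lambda\sum_n\chi'(Q_n)(P_n-p_n)-\epsilon\sum_np_n\chi'(Q_n)+\frac{NB^2}{2\ell}.$$

Suppose $W\ge x_0$, so that $X\ge x_0$. If $Q_{\min}<h(X)$, the first sum is nonpositive by (3). Otherwise every $\chi'(Q_n)$ equals $1$, and the first sum is zero. Also $\chi'(Q_{\max})=1$. The drift is thus at most $-\epsilon p_{\min}/2$, and Foster's criterion gives positive recurrence.

Since the increments are bounded, for small $s>0$ the function $e^{sW}$ contracts in conditional mean, by a fixed factor, outside a finite set. Lemma 3 then gives $\mathbb Ee^{sW}<\infty$, as in [12].

Finally, let $H=(W-x_0)^+$. Its next value satisfies $H'^2\le(H+W'-W)^2$, so
$$\mathbb E[H'^2-H^2\mid Q]\le-\epsilon p_{\min}H+4B^2 .$$
Lemma 3 gives $\mathbb EH\le C/\epsilon$, and $X\le x_0+N\ell/2+H$. ∎

#### 4.2.2 State-space Collapse and the Upper Bound

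**Proposition 2.** *For each $\eta\in(0,1)$ there are $c_\eta\in(0,\delta_0]$ and $C_\eta$ with the following property. Take a policy in $\Pi(h,\delta)$ with $0<\delta\le\delta_0$. Let $g:[0,\infty)\to\mathbb R$ be concave, nondecreasing and $a$-Lipschitz, where $a\le1/N$. Suppose $g(0)\le0$ and $g\le h$ on $\mathbb Z_+$. If*
$$\epsilon+\kappa+a\theta\le c_\eta\delta,\qquad0\le\kappa\le\theta,\qquad 0<\theta\le(1-\eta)\theta^*,$$
*then*
$$\mathbb E\,e^{\theta g(Y)-\kappa Y}\le1+\frac{C_\eta\delta}{\epsilon+\kappa},\qquad \mathbb E\,e^{\theta(g(X)-Q_{\min})^+}\le C_\eta.\tag{9}$$

The difficulty is that several short queues may have to share the single preference $\delta$. The next claim shows that, for small $\delta$, this sharing does not lower the exponent $\theta^*$. Its proof is in Appendix C.

**Claim 1.** *Let $0<\delta\le\delta_0$ and $\epsilon\le\delta_0\delta$, and suppose (2) holds at $q$. Let $y_n=f(q_n)$, where $f$ is nonincreasing and $f(q_{\max})=0$. If $\|y\|_1\le\theta^*$, then*
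$$\log\mathbb E[e^{-\langle y,\xi\rangle}\mid Q=q]\le-c\|y\|_\infty(\theta^*-\|y\|_1)+\epsilon\|y\|_1 .$$

*Proof of Proposition 2.* Fix $m\ge2$ with $(1-\eta)N^{1/m}\le1-\eta/2$. Let $R\ge m$ be a constant, chosen below in terms of $\eta$. For $z\in\mathbb R^N$, put
$$r(z)=\|z^+\|_m,\qquad L(z)=\sqrt{R^2+\theta^2r(z)^2},\qquad F(z)=e^{L(z)} .$$
Both $L$ and $F$ are convex, continuously differentiable and nondecreasing in each coordinate.

The gradient $y(z)=\nabla L(z)$ vanishes when $r=0$. Otherwise
$$y_n=\frac{\theta^2r}{L}\Big(\frac{z_n^+}r\Big)^{m-1}.$$
The vector with coordinates $(z_n^+/r)^{m-1}$ has unit $\ell_{m/(m-1)}$ norm. Hence
$$\|y\|_1\le\theta N^{1/m}\le(1-\eta/2)\theta^*,\qquad \|y\|_\infty\ge\frac{\theta^2r}{NL}.\tag{10}$$

Now set $z=g(X)\mathbf 1-Q$ and $z'=g(X')\mathbf 1-Q'$. Our Lyapunov function is
$$V(Q)=e^{-\kappa X}F(z).$$
Since $g(x)\le x/N$, the coordinate of $y(z)$ belonging to a longest queue is zero, and likewise for $y(z')$. Let $s\in[0,a]$ be the right derivative of $g$ at $X$, and put $d=s\xi_\Sigma\mathbf 1-\xi$.

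*Step 1: unused service decreases $V$.* Concavity of $g$ gives $z'+U-su\mathbf 1\le z+d$. By monotonicity and convexity of $F$,
$$F(z+d)\ge F(z')+F(z')\,\langle y(z'),U-su\mathbf 1\rangle .$$
If $U_n>0$, then $Q'_n=0$, so $y_n(z')=\|y(z')\|_\infty$. Also $\|y(z')\|_1\le(N-1)\|y(z')\|_\infty$. The inner product is therefore at least $u\|y(z')\|_\infty/N$.

Put $w=\theta r(z')$. Then $F(z')\ge e^w$ and
$$\frac w{L(z')}\ge\frac w{w+R}\ge\frac{1-e^{-w}}{1+R}.$$
When $u>0$, we have $w\ge\theta g(X')^+$. Using (10) and $X'\ge X+\xi_\Sigma$, we obtain
$$V(Q')+\frac{\theta\,u\,e^{-\kappa X'}\big(e^{\theta g(X')^+}-1\big)}{N^2(1+R)}\le e^{-\kappa X}\,e^{-\kappa\xi_\Sigma}F(z+d).\tag{11}$$

*Step 2: the drift without reflection.* In this step, $c$ and $C$ do not depend on $\eta$, $m$ or $R$. Write $y=y(z)$.

By Hölder's inequality, the second derivative of $\frac12\|\cdot\|_m^2$ in direction $d$ is at most $(m-1)\|d\|_m^2$. Also $r(z+d)\le\|z^++d\|_m$ and $\|d\|_m\le3B$. Hence
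$$L(z+d)^2\le L(z)^2+2L(z)\langle y,d\rangle+9mB^2\theta^2 .$$
Concavity of the square root and $L\ge R$ give $L(z+d)\le L(z)+\langle y,d\rangle+Cm\theta^2/R$. With $\sigma=s\|y\|_1-\kappa$, it follows that
$$\frac{e^{-\kappa\xi_\Sigma}F(z+d)}{F(z)}\le\exp\big(-\langle y,\xi\rangle+\sigma\xi_\Sigma+Cm\theta^2/R\big).$$

We have $|\sigma|\le Na\theta+\kappa\le\min(2\theta,Nc_\eta\delta)$. Expanding $e^{\sigma\xi_\Sigma}$ to second order and using $\mathbb E\xi_\Sigma=-\epsilon$ gives
$$\mathbb E[e^{-\langle y,\xi\rangle+\sigma\xi_\Sigma}\mid Q]-\mathbb E[e^{-\langle y,\xi\rangle}\mid Q]\le C|\sigma|(\epsilon+\theta)\le Cc_\eta\theta\delta .$$

If $y\ne0$, then $Q_{\min}<g(X)\le h(X)$, so Claim 1 applies. By (10) and $\theta^*\asymp\delta$,
$$\mathbb E[e^{-\langle y,\xi\rangle}\mid Q]\le1-c\eta\delta\|y\|_\infty+C\epsilon\theta .$$
This also holds when $y=0$. Combining these bounds with $\theta\le C\delta$, we get
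$$\frac{\mathbb E[e^{-\kappa\xi_\Sigma}F(z+d)\mid Q]}{F(z)}\le1-c\eta\delta\|y\|_\infty+C\theta\delta\Big(c_\eta+\frac mR\Big).$$

Choose $c_\eta$ and $m/R$ to be sufficiently small multiples of $\eta$. If $\theta r(z)\ge R$, then (10) gives $\|y\|_\infty\ge\theta/(\sqrt2N)$, and the right side is at most $1-c\eta\theta\delta$. Otherwise $F(z)\le e^{2R}$, and the right side is at most $1+C\theta\delta$. In both cases,
$$\mathbb E[e^{-\kappa\xi_\Sigma}F(z+d)\mid Q]\le(1-c\eta\theta\delta)F(z)+C_\eta\theta\delta.\tag{12}$$

*Step 3: the steady state.* Combine (11) and (12), apply Lemma 3 and divide by $\theta$. This gives
$$\delta\,\mathbb EV(Q)+\epsilon\,\mathbb E\big[e^{-\kappa Y}(e^{\theta g(Y)^+}-1)\big]\le C_\eta\delta\,\mathbb Ee^{-\kappa X}.$$
For $c_\eta$ small, (8) applies and gives $\mathbb Ee^{-\kappa X}\le C\epsilon/(\epsilon+\kappa)$. This proves the first bound in (9). For the second, take $\kappa=0$ and use $F(z)\ge e^{\theta(g(X)-Q_{\min})^+}$. ∎

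#### 4.2.3 The Lower Bound

**Proposition 3.** *Let $\delta\in[0,p_{\min}]$. Let $h$ be a guard with $h(x)\le b+ax$, where $b\ge0$ and $0<a\le1/N$. If $\theta>0$, $\theta a\le c$ and $\Gamma_j(\theta)>0$, then under $\pi_j$,*
$$\mathbb Ee^{-\theta aY}\le e^{\theta(b+C)}\,\frac{\theta\,(\epsilon+\theta a\zeta_\epsilon/2)}{\Gamma_j(\theta)}.\tag{13}$$

*Proof.* *Step 1: queue $j$ is rarely short.* Since $Q_j'U_j=0$,
$$e^{-\theta(Q_j+\xi_j)}=e^{-\theta Q_j'}+e^{\theta U_j}-1 .$$
Under $\pi_j$ we always have $P_j\le p_j+\delta$, so $\mathbb E[e^{-\theta\xi_j}\mid Q]\ge e^{\Gamma_j(\theta)}$. Stationarity and $\mathbb EU_j\le\epsilon$ give
$$\Gamma_j(\theta)\,\mathbb Ee^{-\theta Q_j}\le\mathbb E[e^{\theta U_j}-1]\le\theta\epsilon e^{\theta B}.\tag{14}$$

*Step 2: queue $j$ rarely exceeds $b+aX$ by much.* Put $\gamma=\mu_{\min}/(16B^2)$ and $\kappa=\theta a$. We may assume $\kappa\le\gamma/2$ and $\epsilon\le\mu_{\min}/2$, so that $\gamma a+\kappa\le\gamma$. Let
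$$Z=Q_j-b-aX,\qquad V(Q)=e^{-\kappa X+\gamma Z}.$$
If $Z\ge B$, then queue $j$ receives no tasks and wastes no service. Using $e^x\le1+x+x^2$ for $|x|\le1$,
$$\frac{\mathbb E[V(Q')\mid Q]}{V(Q)}\le\mathbb Ee^{-\gamma S_j-(\gamma a+\kappa)\xi_\Sigma}\le1-\frac{\gamma\mu_{\min}}2+4\gamma^2B^2=1-\frac{\gamma\mu_{\min}}4 .$$
If $Z<B$, then $V(Q')\le e^{3\gamma B}e^{-\kappa X}$. Lemma 3 now gives $\mathbb EV(Q)\le C\,\mathbb Ee^{-\kappa X}$.

Let $\widetilde{\mathbb E}$ denote expectation under the stationary law reweighted by $e^{-\kappa X}$. We have shown that $\widetilde{\mathbb E}e^{\gamma Z}\le C$. Jensen's inequality gives $\widetilde{\mathbb E}Z\le C$, and then $\widetilde{\mathbb E}e^{-\theta Z}\ge e^{-C\theta}$. Since $e^{-\theta Q_j}=e^{-\theta b}e^{-\kappa X}e^{-\theta Z}$,
$$\mathbb Ee^{-\kappa X}\le e^{\theta(b+C)}\,\mathbb Ee^{-\theta Q_j}.$$
Together with (14) and (8), this proves (13). ∎

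#### 4.2.4 Completing the Proof

Let $a=a_\alpha\asymp\alpha$. Throughput optimality follows from Proposition 1. By Lemma 2 and $G\ge0$, we have $1+G\asymp1+\mathbb EY$. Also $\Phi\ge c$, because $D\ge\delta/2$.

*Upper bound.* Suppose first that $\delta\le\delta_0$, and let $c_1$ be a small constant.

If $\epsilon\le c_1\delta$, apply Proposition 2 with $\eta=1/2$, $g(x)=ax$, $\theta=c_1\delta$ and $\kappa=a\theta/2$. It gives $\mathbb Ee^{a\theta Y/2}\le1+CD$. By Jensen's inequality, $\mathbb EY\le C\Phi$.

If $\epsilon>c_1\delta$, then $D\le C$, so $\Phi\ge c/(\alpha\epsilon)$. Proposition 1 with $x_0=\ell/a$ gives $\mathbb EX\le C/(\alpha\epsilon)$.

For $\delta>\delta_0$, use $\Pi_{\alpha,\delta}\subseteq\Pi_{\alpha,\delta_0}$. Since $D$ increases with $\delta$, the value of $\Phi$ at $\delta_0$ is at most $C$ times its value at $\delta$.

*Lower bound when $\delta+\epsilon$ is small.* Choose $j$ with $v_j=v$. Put $\theta=M(\delta+\epsilon)$ for a large constant $M$. By (4), $\Gamma_j(\theta)/\theta^2\ge v/2-\mu/M-C\theta$. Proposition 3 with $b=0$ and Jensen's inequality give
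$$\mathbb EY\ge\frac{\log\rho}{\theta a},\qquad \rho=e^{-C\theta}\,\frac{v/2-\mu/M-C\theta}{\epsilon/\theta+a\zeta_\epsilon/2}.$$

The denominator of $\rho$ is at most $1/M+\zeta_\epsilon/(2N)$, and $v\ge\zeta_\epsilon/N+c$. We can therefore fix $M$, and then $c_2>0$, so that $\rho\ge1+c$ whenever $\delta+\epsilon\le c_2$. The denominator is also at most $C(\epsilon/\delta+\alpha)$, so $\rho\ge cD$. These two bounds give $\log\rho\ge c\log(2+D)$. Hence
$$\mathbb EY\ge\frac{c\log(2+D)}{\alpha(\delta+\epsilon)}\ge c\,\Phi .$$
The last step is immediate when $\delta\ge\epsilon$. When $\delta<\epsilon$, it follows from $\Phi\le1/(\alpha\epsilon)$.

*Lower bound in the remaining case.* Taking $\epsilon_0\le c_2/2$, we may assume $\delta\ge c_2/2$. Then
$$\Phi\le\frac C\alpha\log\Big(1+\frac1{\epsilon+\alpha}\Big).$$
We have $e^{\Gamma_j(\theta)}\ge\mathbb P(A=0)e^{\theta\mu_j}$, so some constant $\theta$ satisfies $\Gamma_j(\theta)\ge1$. If $\alpha$ and $\epsilon$ are below a small constant, Proposition 3 and Jensen's inequality give
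$$\mathbb EY\ge\frac c\alpha\Big(\log\frac1{\epsilon+\alpha}-C\Big)\ge c\,\Phi .$$
For larger $\alpha$, we have $\Phi\le C\le C(1+G)$. This proves Theorem 2. ∎

*Proof of Corollary 1.* By Theorem 2, all the policies are optimal exactly when $\epsilon\Phi\to0$. This also holds for the class of [1], which contains $\pi_j$. With $x=\epsilon/(\alpha\delta)$,
$$\epsilon\Phi=x\log\Big(1+\frac1{\alpha(1+x)}\Big).$$
If $x\ge1$, then $\epsilon\Phi\ge x/(x+2)\ge1/3$ and $x\log(2/\alpha)\ge\log2$. If $x\le1$, then $\epsilon\Phi\asymp x\log(2/\alpha)$. So $\epsilon\Phi\to0$ is equivalent to (7). The last assertion follows from $\Phi\le\log(2/\alpha)/(\alpha\delta)$. ∎

### 4.3 Proof of Theorem 3

Here $a=a_\alpha\sim\alpha$, $\theta^*\asymp\delta$ and $D\to\infty$. Fix $\eta\in(0,1)$.

Apply Proposition 2 with $g(x)=ax$, $\theta=(1-\eta)\theta^*$ and $\kappa=\eta a\theta$. Its hypotheses hold for small $\epsilon$. For every policy in the class, it gives
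$$\mathbb E\,e^{(1-\eta)^2a\theta^*Y}\le C_\eta D.\tag{15}$$

Next take $j$ with $\theta_j=\theta^*$, and let $\theta=(1+\eta)\theta^*$. By (5), $\Gamma_j(\theta)/\theta\ge c\eta\delta$. Under $\pi_j$, Proposition 3 gives
$$\mathbb E\,e^{-(1+\eta)a\theta^*Y}\le C_\eta/D.\tag{16}$$

Put $x_\epsilon=(\log D)/(a\theta^*)$, which tends to infinity. Apply Jensen's inequality to (15) and (16), and let $\eta\downarrow0$ after $\epsilon\downarrow0$. This gives $\sup_{\Pi_{\alpha,\delta}}\mathbb EY\sim x_\epsilon$, and Lemma 2 proves the first assertion. Markov's inequality applied to the same two bounds shows that $Y/x_\epsilon\to1$ in probability under $\pi_j$.

Under the additional hypothesis, $\epsilon/(\alpha\delta)\to0$. Hence $D\sim1/\alpha$ and $\epsilon x_\epsilon\to\tau$, which gives the limit of the worst-case mean. For $s>0$, identity (8) with $\kappa=s\epsilon$ yields, under $\pi_j$,
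$$\mathbb Ee^{-s\epsilon X}\longrightarrow\frac{e^{-s\tau}}{1+s\zeta/2}.$$
This is the Laplace transform of the stated limit. ∎

### 4.4 Proofs of Theorems 4 and 1(b)

In this subsection, constants may also depend on $h$, $\delta$ and the exponents chosen. Throughput optimality follows from Proposition 1.

*Proof of Theorem 4(a).* Fix $k\in(1,k_-)$. Write $k=K\theta$ with $\theta<\theta_\delta$ and $K<\liminf h(x)/\log x$. Choose $\eta$ with $\theta<(1-\eta)\theta_\delta$. For small $a>0$ and large $b$, the function
$$g(x)=\min\{ax,\ K\log(1+x)\}-b$$
meets the hypotheses of Proposition 2 for all small $\epsilon$ and $\kappa$. It also satisfies $e^{\theta g(x)}\ge c(1+x)^k$. Hence, uniformly over the class,
$$\mathbb E[Y^ke^{-\kappa Y}]\le\frac C{\epsilon+\kappa}.$$

Taking $\kappa=0$ gives $\mathbb EY\le(C/\epsilon)^{1/k}=o(1/\epsilon)$, and Lemma 2 gives optimality.

If $k_->2$, choose $k>2$. Taking $\kappa=1/x$ for large $x$ gives $\mathbb P(x\le Y<2x)\le Cx^{1-k}$. Summing over powers of two shows that $\mathbb EY\le C$. ∎

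*Proof of Theorem 4(b).* Choose $j$ with $\theta_j\to\theta_\delta$. Choose $\theta>\theta_\delta$ and $K>\limsup h(x)/\log x$ such that $k=K\theta<1$. By (5) and convexity, $\Gamma_j(\theta)\ge c$ for small $\epsilon$.

For some $b_0\ge0$ and every $x_0\ge1$,
$$h(x)\le b_0+K\log(1+x)\le b_0+K\log x_0+\frac K{x_0}x .$$
For large $x_0$, apply Proposition 3 with $a=K/x_0$ and $b=b_0+K\log x_0$. By Jensen's inequality,
$$\mathbb EY\ge\frac{x_0}k\Big(\log\frac1{\epsilon+1/x_0}-k\log x_0-C\Big).$$

Take $x_0=(c_3/\epsilon)^{1/k}$. Since $k<1$, we have $1/x_0\le\epsilon$ for small $\epsilon$. The bracket is then at least $1$ if $c_3$ is small enough. Thus $\mathbb EY\ge c\,\epsilon^{-1/k}$, and $\epsilon\mathbb EX\to\infty$. ∎

*Proof of Theorem 1(b).* Take $\delta=\delta_0$ and $\theta\in(\beta\theta_\delta,\theta_\delta)$. Put $h(x)=(\beta/\theta)\log(1+x)$ and $\Psi(r)=e^{\theta r}$. Then $\Psi(h(x))=(1+x)^\beta$ and $k_+<1$. By Theorem 4(b), some $\pi_j$ has $\epsilon\mathbb EX\to\infty$.

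For small $a>0$, apply the second bound in (9) with $g(x)=\min\{ax,h(x)\}$. Since $h-g$ is bounded, this policy satisfies (6). ∎

## 5 Conclusions

Up to constant factors and an additive constant, the worst-case cost of unrestricted routing inside $\mathcal K_\alpha$ is $\Phi$. This determines exactly when the policy class of [1] is heavy-traffic delay optimal, and it gives a bounded excess for fixed parameters. For $\delta\le\delta_0$, a single-queue exponent determines both the leading constant for wide cones and the critical logarithmic guard. We have not determined these exact constants for $\delta>\delta_0$, or the behavior at the critical coefficient $K=1/\theta_\delta$.

## Appendix A. Proof of Lemma 1

Let $\Sigma$ be the covariance matrix of $\xi$ under the routing $P=p$. Only one server receives the batch, so
$$\Sigma_{nn}=v_n\ge\lambda^2p_n(1-p_n)\ge c,\qquad \Sigma_{in}=-\lambda^2p_ip_n\le-c\quad(i\ne n).\tag{17}$$
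Boundedness gives $v_n\le C$. The entries of $\Sigma$ sum to $\zeta_\epsilon$, so $Nv\ge\zeta_\epsilon+c$.

The Hessian of a cumulant generating function is the covariance matrix under the exponentially tilted law. Changing the routing probabilities by $O(\delta)$ and tilting by a vector of norm $O(s)$ changes the law of the bounded vector $\xi$ by $O(\delta+s)$ in total variation. Each covariance therefore changes by $O(\delta+s)$.

In particular, $\Gamma_n''(s)=v_n+O(\delta+s)$. Together with $\Gamma_n(0)=0$ and $\Gamma_n'(0)=-(\lambda\delta-\epsilon p_n)$, this gives (4).

The function $\Gamma_n(s)/s=\int_0^1\Gamma_n'(ts)\,dt$ has value $-\lambda\delta(1+O(\omega))$ at zero and derivative $v_n/2+O(\delta+s)$. For small $\omega$, it therefore has a zero $\theta_n=O(\delta)$, which is unique by strict convexity of $\Gamma_n$. The mean value theorem gives both formulas in (5).

The same argument applies to the limiting arrival law, with $\epsilon=0$. For fixed $\delta$, the functions $\Gamma_n$ converge locally uniformly, and the limit changes sign at its unique positive zero. Hence $\theta_n$ converges to that zero. ∎

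## Appendix B. Proof of Lemma 2

Square the identity $X+\xi_\Sigma=X'-u$ and take stationary expectations. This gives
$$\epsilon\,\mathbb EX=\frac{\zeta_\epsilon+\epsilon^2}2+\epsilon\,\mathbb EY-\frac12\mathbb Eu^2 .$$
The pooled queue satisfies the same identity without the term $\epsilon\mathbb EY$, and with its own unused service in place of $u$. In both systems the unused service has mean $\epsilon$ and is at most $B$, so its second moment lies in $[0,B\epsilon]$. Subtracting the two identities gives $|G-\mathbb EY|\le B/2$.

Identity (8) is trivial for $\kappa=0$. For $\kappa>0$, exponentiating $X+\xi_\Sigma=X'-u$ gives
$$\big(\mathbb Ee^{-\kappa\xi_\Sigma}-1\big)\mathbb Ee^{-\kappa X}=\mathbb E\big[e^{-\kappa X'}(e^{\kappa u}-1)\big]=\big(1+O(\kappa)\big)\kappa\epsilon\,\mathbb Ee^{-\kappa Y}.$$
Since $\zeta_\epsilon\ge c$,
$$\mathbb Ee^{-\kappa\xi_\Sigma}-1=\kappa\epsilon+\frac{\kappa^2(\zeta_\epsilon+\epsilon^2)}2+O(\kappa^3)=\big(1+O(\kappa)\big)\kappa\Big(\epsilon+\frac{\kappa\zeta_\epsilon}2\Big).$$
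Dividing proves (8). ∎

## Appendix C. Proof of Claim 1

Assume $y\ne0$. Let $j$ be a shortest queue and $l$ a longest queue, so that $y_j=\|y\|_\infty$ and $y_l=0$. Put $T=\|y\|_1$ and $T_1=T-y_j$. We have
$$\mathbb E[e^{-\langle y,\xi\rangle}\mid Q=q]=\Big(1-\sum_nP_n(q)\big(1-\mathbb Ee^{-y_nA}\big)\Big)\prod_n\mathbb Ee^{y_nS_n}.$$
The quantity $1-\mathbb Ee^{-y_nA}$ is nonincreasing in $q_n$ and vanishes at $n=l$. By (3), the right side is at most $e^{\Lambda(y)}$, where $\Lambda$ is the cumulant generating function of $-\xi$ under the routing $p+\delta(e_j-e_l)$. Here $e_n$ denotes the $n$th unit vector.

We have $\Lambda(y_je_j)=\Gamma_j(y_j)$, and $\partial_i\Lambda(0)=\epsilon p_i$ for $i\notin\{j,l\}$. By Appendix A, the Hessian of $\Lambda$ is $\Sigma+O(\delta)$ entrywise on the $\ell_1$ ball of radius $\theta^*$. Thus (17) gives a constant $c_0>0$ such that
$$\partial_i\Lambda(y_je_j)\le\epsilon-(c_0-C\delta)y_j\qquad(i\notin\{j,l\}).$$

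Expand $\Lambda$ around $y_je_j$ in the direction $y-y_je_j$. The off-diagonal entries of $\Sigma$ are negative, $\sum_{i\ne j}y_i^2\le y_jT_1$, and $T_1\le Ny_j$. So the quadratic term is at most $(v/2+C\delta)y_jT_1$, and
$$\Lambda(y)\le\Gamma_j(y_j)+\epsilon T_1+\Big(\frac v2-c_0+C\delta\Big)y_jT_1.\tag{18}$$

Since $\theta_j\ge\theta^*$, we have $\theta_j-y_j\ge(\theta_j/\theta^*)(\theta^*-y_j)$. The first formula in (5) gives $v_j\theta_j/\theta^*=v(1+O(\omega))$. The second formula in (5) then yields
$$\Gamma_j(y_j)\le-\Big(\frac v2-C\omega\Big)y_j(\theta^*-y_j).$$
Substitute this into (18) and use $\theta^*-y_j=(\theta^*-T)+T_1$:
$$\Lambda(y)\le-\Big(\frac v2-C\omega\Big)y_j(\theta^*-T)-(c_0-C\omega)y_jT_1+\epsilon T_1 .$$
Since $\omega\le2\delta_0$, we may decrease $\delta_0$ so that $C\omega\le\min(c_0,v/4)$. Then $\Lambda(y)\le-(v/4)\,y_j(\theta^*-T)+\epsilon T$, which proves the claim. ∎
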